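\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Hay}{\mathrm{Hay}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathbb F}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\res}[2]{\langle #1\rangle_{#2}}

\title{Estimating Earth Mover's Distance within $2^{-C(\log\log n)^2}$\\ Requires Almost All $n^2$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beretta and Rubinstein showed that the Earth Mover's Distance (EMD) between two distributions of support size $n$, in any metric of diameter one, can be estimated to any constant additive error from $n^{2-\Omega(1)}$ distances. We show that the entire saving disappears at an error that is still larger than every inverse polynomial. For an absolute constant $C$, additive error $2^{-C(\log\log n)^2}$ requires $(1-o(1))n^2$ distance queries in the worst case.

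\begin{itemize}
\item The bound is tight, including its leading constant. It holds for adaptive randomized algorithms that know both (non-uniform) distributions, and with all nonzero distances in $\{1/2,1\}$.
\item For uniform distributions, and for the size of a maximum bipartite matching with or without a knapsack constraint, we prove that the same relative accuracy requires $n^2/2^{O((\log\log n)^2)}$ queries.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be distributions on a space with metric $d(\cdot,\cdot)\in[0,1]$. Their \emph{Earth Mover's Distance} is
\[
\emd(\mu,\nu)=\min\big\{\E[d(X,Y)] \;\big|\; X\sim\mu,\ Y\sim\nu\big\},
\]
where the minimum ranges over joint laws of $(X,Y)$. If both supports have size at most $n$, then $n^2$ distances enter this definition, and exact solvers read all of them. Beretta and Rubinstein \cite{BR24} showed that an additive error $\gamma$ makes most of them unnecessary: for every constant $\gamma>0$, time $O(n^{2-\varepsilon})$ suffices for some $\varepsilon=\varepsilon(\gamma)>0$.

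How small can $\gamma$ be before we are back to reading the whole matrix? Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR25} proved that $\varepsilon(\gamma)$ must tend to $0$ with $\gamma$, so error $o(1)$ needs $n^{2-o(1)}$ queries. This leaves room for a much stronger form of \cite{BR24}. For example, it allows error $n^{-0.01}$ with $n^2/2^{\sqrt{\log n}}$ queries.

Our main result rules out any constant-factor saving, already at a far larger error.

\begin{theorem}[Main Theorem]\label{thm:main}
There is a constant $C$ such that, for all large $n$, there are distributions $\mu,\nu$ of support size at most $n$ and a random metric $d$, with nonzero values in $\{1/2,1\}$, for which the following holds. Let
\[
\gamma=2^{-C(\log\log n)^2}.
\]
Every randomized algorithm that knows $\mu$ and $\nu$ and always makes at most $\big(1-\frac1{\log n}\big)n^2$ queries to $d$ outputs a value in $[\emd(\mu,\nu)\pm\gamma]$ with probability at most $1/2+o(1)$.
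\end{theorem}

Since $\mu$ and $\nu$ are fixed, samples from them are of no help. The theorem places no limit on computation or adaptivity.

\paragraph{Uniform distributions and matching.}
The distributions in Theorem~\ref{thm:main} are not uniform. Splitting their points into pieces of equal mass gives a bound for unweighted graphs, at the price of a quasi-polylogarithmic factor.

\begin{theorem}[Main theorem, graph version]\label{thm:graph}
There is a constant $C$ such that the following holds for all large $n$, with $\gamma=2^{-C(\log\log n)^2}$. Estimating the maximum matching size of a bipartite graph with $n$ vertices per side within $\pm\gamma n$, with probability $2/3$, requires at least $\gamma n^2$ adjacency-matrix queries. The same bound holds for matching with a knapsack constraint, and for estimating within $\pm\gamma/2$ the EMD between two uniform distributions on $n$ points.
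\end{theorem}

\paragraph{What remains open.}
By \cite{BR24}, neither theorem can hold for constant $\gamma$. We do not know whether they hold for $\gamma=1/\mathrm{polylog}(n)$, or whether Theorem~\ref{thm:main} holds for uniform distributions.

\subsection{Related Work}

\paragraph{Algorithms.}
Min-cost flow computes EMD in time $n^{2+o(1)}$ for polynomially bounded data \cite{CKL22}, and Sinkhorn's algorithm reaches error $\gamma$ in time $\tilde O(n^2/\mathrm{poly}(\gamma))$ \cite{AWR17}. Both read every distance. The subquadratic algorithm of \cite{BR24} builds on the matching oracles of Bhattacharya, Kiss and Saranurak \cite{BKS23}. In bipartite graphs of maximum degree $\Delta$, Cohen and Roghani \cite{CR26} estimate the matching size within $\pm\gamma n$ from $\Delta^{O(1/\gamma)}$ adjacency-list queries.

\paragraph{Quadratic lower bounds.}
Multiplicative approximation in general metrics needs $\Omega(n^2)$ queries \cite{BCIS05}. That argument hides a single entry, which corresponds to additive error $O(1/n)$. The standard bound for counting the edges of a hidden partial matching gives $\Omega(n^2)$ for $\gamma=O(n^{-1/2})$. We know of no earlier $\Omega(n^2)$ bound for estimating the value with polynomially larger error.

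\paragraph{Almost-quadratic lower bounds.}
Behnezhad, Roghani and Rubinstein \cite{BRR24} showed that for every $\delta>0$ some constant error requires $\Omega(n^{2-\delta})$ adjacency-list queries for matching size. The closest work to ours is \cite{ABRR25}, which proves the same for adjacency-matrix queries and for EMD. These results concern constant error, so they are not implied by ours. They use a recursive construction, which in \cite{BRR24} has $\Theta(1/\delta)$ levels, each reducing the algorithm's progress by the same factor. In our recursion each level \emph{squares} the fraction of the input that has been read.

\paragraph{Ideas that we borrow.}
The random graph of Section~\ref{sec:square} is a variant of the layered graph with ``delusive'' vertices from \cite{BRR23}. Charging an algorithm's progress to the cycles it finds comes from \cite{BRR24}, and our candidate pairs are the pseudo-edges of \cite{ABRR25}. Evaluating a circuit by a flow with scaled capacities goes back to \cite{GSS82}. We also use the correspondence between butterflies and rectangles \cite{Pat11}, coset coding \cite{OW84}, modular sums as exposure-resilient functions \cite{KZ07}, and Berkowitz's monotone negation for inputs of fixed weight \cite{Ber82}.

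\section{Technical Overview}

We share one secret bit among the entries of a distance matrix. An estimate of the EMD recovers the secret, while reading almost all entries reveals almost nothing about it.

\paragraph{Decoding by minimum cut.}
EMD in a $\{1/2,1\}$-metric can express the minimum cut of a network. We use public networks in which input bits switch some arcs on and off. Such a network can act as a decoder, if the sides on which certain nodes fall in the minimum cut spell out a message. After we scale up the decoder's capacities, these nodes can operate the switches of a second network. Encodings can therefore be stacked, and each can be analyzed alone.

\paragraph{Squaring the fraction that is read.}
Our main encoding has polylogarithmic overhead. Up to polylogarithmic factors, reading an $x$ fraction of the codeword can be simulated by reading an $x^2$ fraction of the message.

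The message is stored in hidden signs on the vertices of a sparse random graph. The two signs meet only at a few hidden dummy vertices, so a minimum vertex cut recovers all signs. An algorithm that explores the graph, however, keeps stepping on dummies that it cannot recognize, and loses track of the sign. It makes progress essentially only when it finds an edge between two vertices it has already seen. The number of such collisions is quadratic in the number of vertices seen.

After $O(\log\log n)$ rounds of squaring, no message bit is read at all. Each round costs a polylogarithmic factor in accuracy, which explains the value of $\gamma$.

\paragraph{From a small fraction to almost everything.}
So far we can handle an algorithm that reads a quasi-polylogarithmically small fraction of the input. A sparse linear code raises this fraction to $1-o(1)$. We then represent each code symbol by a few short distances (``needles'') in a large region of the matrix, in such a way that the symbol stays hidden until almost all of the region has been read. These regions fill almost the whole matrix, and all the decoders together take only $o(n)$ points.

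\paragraph{Paper organization.}
Section~\ref{sec:prelim} introduces networks and decoders. Sections~\ref{sec:square} and~\ref{sec:hay} give the two encodings. Section~\ref{sec:main} combines them and proves Theorems~\ref{thm:main} and~\ref{thm:graph}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, $n$ is large, and $\lambda=\lceil\log n\rceil$. All constants in $O(\cdot)$ are absolute, and ``whp'' means with probability $1-O(1/n)$.

Let $\Enc$ be a randomized map on strings. We say that $Q$ queries to $\Enc(y)$ can be \emph{simulated with $Q'$ queries and error $\epsilon$} if the following holds. For every algorithm making at most $Q$ queries to $\Enc(y)$ there is an algorithm making at most $Q'$ queries to $y$ such that, for every $y$, their outputs are within total variation distance $\epsilon$.

\begin{definition}[Network]
A network $\cN$ on input $x\in\{0,1\}^t$ is a directed multigraph with two terminal nodes $\zero$ and $\one$. Each arc is either \emph{permanent}, and always present, or a \emph{switch}, which carries a literal $x_j$ or $\neg x_j$ and is present when that literal is true. An \emph{assignment} $z$ maps nodes to $\{0,1\}$, with $z_{\zero}=0$ and $z_{\one}=1$. We set
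\[
\cut(x,z)=\sum_{(u,v)\text{ present}}z_u(1-z_v),\qquad \val_{\cN}(x)=\min_z\cut(x,z).
\]
The \emph{size} $|\cN|$ is the number of arcs. The \emph{fan-out} is the largest number of switches that read one variable.
\end{definition}

\begin{definition}[Decoder]
For a given input $x$, an assignment $z^*$ is \emph{stable} on a node set $O$ if every assignment $z$ satisfies
\[
\cut(x,z)\ge\cut(x,z^*)+|\{o\in O: z_o\ne z^*_o\}|.
\]
A \emph{decoder} is a network with distinct non-terminal \emph{output} nodes $o_1,\bar o_1,o_2,\bar o_2,\dots$. It \emph{decodes $x$ to $y$} if some assignment that gives $o_j$ the value $y_j$ and $\bar o_j$ the value $1-y_j$, for all $j$, is stable on the outputs.
\end{definition}

It is enough to construct the outputs $o_j$. To get the $\bar o_j$, add a \emph{mirror} copy of the network, with all arcs reversed and the terminals exchanged. Complementing an assignment preserves its cut in the mirror. This operation doubles the size, the fan-out and the value.

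\begin{lemma}[Composition]\label{lem:compose}
Let $\cN$ be a network on $t$ inputs with $s$ switches and fan-out $f\ge1$, and let $\cD$ be a decoder with $t$ output pairs. There is a network $\cN\circ\cD$, consisting of $2f$ parallel copies of each arc of $\cD$ and at most $5|\cN|$ further permanent arcs, such that whenever $\cD$ decodes $x$ to $y$,
\[
\val_{\cN\circ\cD}(x)=2f\cdot\val_{\cD}(x)+s+\val_{\cN}(y).
\]
\end{lemma}
\begin{proof}
Let the two networks share only their terminals, and keep the permanent arcs of $\cN$. Consider a switch $(u,v)$ of $\cN$. Let $a$ be the output of $\cD$ that represents its literal, and let $\bar a$ be the opposite output. Replace the switch by a new node $w$ and the permanent arcs
\[
u\to w,\qquad w\to v,\qquad w\to a,\qquad \bar a\to u,\qquad a\to\zero .
\]
If $(z_a,z_{\bar a})=(1,0)$, the minimum over $z_w$ of their contribution is $1+z_u(1-z_v)$. If $(z_a,z_{\bar a})=(0,1)$, they contribute $1$ for $z_w=0$ and at least $1$ for $z_w=1$. So the stated formula gives the minimum over assignments that agree on $\cD$ with its stable assignment $z^*$.

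Now take any assignment and reset it to $z^*$ on $\cD$. For each output that changes, the copies of $\cD$ save at least $2f$. Each output meets at most $2f$ other arcs, so the cut does not increase.
\end{proof}

\begin{lemma}[Modular sums]\label{lem:sums}
For $1\le j\le t$ let $y_j=g_j(\sum_i c_{ji}x_i \bmod q)\in\{0,1\}$. Suppose that every row and column of $(c_{ji})$ has at most $\ell$ nonzero entries and that no row is zero. Some decoder of size $O(q\ell t)$, fan-out $O(q\ell)$ and value $0$ decodes every $x$ to the corresponding $y$.
\end{lemma}
\begin{proof}
For each $j$, take a sequence of layers, each a copy of $\mathbb Z_q$, with one step between layers for each nonzero $c_{ji}$. In that step, join $r$ to $r$ by switches $\neg x_i$ and join $r$ to $r+c_{ji}$ by switches $x_i$, in both directions. Identify node $r$ of the last layer with the terminal of value $g_j(r)$, and let $o_j$ be node $0$ of the first layer.

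The present arcs form arc-disjoint two-way paths, each ending at a terminal. Hence the value is $0$, and each wrong output cuts an arc on its own path. Finally, add the mirror.
\end{proof}

\section{An Encoding that Squares the Fraction Read}\label{sec:square}

\begin{theorem}\label{thm:square}
There is a constant $c\ge1$ such that for $\sqrt n\le t\le n$ there is a randomized map $\Enc:\{0,1\}^t\to\{0,1\}^{t'}$, where $t\le t'\le\lambda^ct$, with the following properties.
\begin{enumerate}[(a)]
\item For every network $\cN$ on $t$ inputs with fan-out $f\ge1$, there are a number $v_0$ and a network $\cN'$, of size at most $\lambda^c(ft+|\cN|)$ and fan-out at most $\lambda^cf$, such that for every $y$, whp,
\[
|\val_{\cN'}(\Enc(y))-\val_{\cN}(y)-v_0|\le\lambda^cf\sqrt t .
\]
\item For every $Q$, we can simulate $Q$ queries to $\Enc(y)$ with $\lambda^cQ^2/t$ queries and error $1/\lambda$.
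\end{enumerate}
\end{theorem}

\subsection{The Encoding}

\paragraph{Labels.}
Let $k=\lambda$. For $1\le i\le k$, \emph{shell} $i$ consists of a positive label $i^+$, a negative label $i^-$ and a \emph{dummy} label $i^*$. Let $U_i$ be the union of shells $i,\dots,k$. The distribution $\pi$ gives mass $\alpha$ to each signed label and $\beta$ to each dummy label, where $\beta=\alpha/(14k)$ and $k(2\alpha+\beta)=1$. Put
\[
\rho=\beta/4,\qquad \zeta=\beta/2,\qquad \omega=\zeta/8 .
\]

For $s\in\{0,1\}^{k-1}$ we define a symmetric matrix $P_s$ on labels. For $a\ne b$, let $P_s(a,b)=\rho$ in the following two cases, and $P_s(a,b)=0$ otherwise:
\begin{itemize}
\item one of $a,b$ is a dummy $i^*$ and the other lies in $U_i$;
\item $\{a,b\}$ is $\{i^+,(i+1)^+\}$ or $\{i^-,(i+1)^-\}$, and $s_i=1$.
\end{itemize}
Choose the diagonal so that
\begin{equation}\label{eq:regular}
\sum_b\pi(b)P_s(a,b)=2\rho\qquad\text{for every }a .
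\end{equation}
The off-diagonal terms contribute at most $\rho$, so $\rho\le P_s(a,a)\le2\rho/\beta=1/2$. Let $P=\E[P_s]$, where the $s_i$ are independent and equal $1$ with probability $\omega^2$. Note that $P$ is zero between positive and negative labels.

\paragraph{The graph.}
Let $\ell=\lceil10\lambda/\alpha\rceil$. There are $m=\ell t$ vertices, divided into $t$ \emph{groups} of size $\ell$. Draw a label $a_v\sim\pi$ independently for each vertex $v$. If at least two members of group $j$ have labels in $\{k^+,k^-\}$, redraw the signs of those members uniformly, subject to
\begin{equation}\label{eq:parity}
\text{the number of positive vertices in group $j$}\ \equiv\ y_j \pmod 2 .
\end{equation}
For fixed $y$ the groups are independent, and each single label still has law $\pi$.

Each pair $uv$ from different groups is a \emph{candidate} with probability $p=\lambda^{c_0}/m$, where $c_0$ is a large constant. A candidate is an \emph{edge} with probability $P(a_u,a_v)$. All these choices are independent given the labels.

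\paragraph{Writing the graph as a string.}
Name the vertices by $D$-bit strings, where $m\le2^D<2m$. A \emph{station} is an element of $\{0,\dots,D\}\times\{0,1\}^D$. The ordered pair $(u,v)$ \emph{visits} the stations
\[
(i,\ v_1\cdots v_i\,u_{i+1}\cdots u_D),\qquad 0\le i\le D .
\]
So it travels from $(0,u)$ to $(D,v)$, each station has at most two possible successors, and at most $2^D$ pairs visit a station. Each station has $B=\lceil8pm\rceil$ \emph{slots}. Take every edge in both orientations. The oriented edges that visit a station occupy its slots in lexicographic order, as long as there is room.

The string $\Enc(y)$ has two kinds of bits.
\begin{itemize}
\item For each vertex $v$, two \emph{mark} bits say whether $a_v=1^+$ and whether $a_v=1^-$.
\item For each slot and each slot of a successor station, a \emph{routing} bit says whether the same oriented edge occupies both.
\end{itemize}
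Its length is $t\lambda^{O(1)}$. Each routing bit is determined by the adjacency of at most $4m$ vertex pairs.

\subsection{Decoding}

\begin{proof}[Proof of Theorem~\ref{thm:square}(a)]
Every positive value of $\pi$ or $P$ is at least $\lambda^{-O(1)}$, with an exponent that does not depend on $c_0$. Apply Hoeffding's inequality across groups to the label counts, and Chernoff bounds within groups and to the edges. For large $c_0$, the following hold whp.
\begin{enumerate}[(i)]
\item Every group satisfies \eqref{eq:parity}, and no station runs out of slots.
\item The number of dummy vertices is $k\beta m\pm\sqrt{m\lambda}$.
\item For all labels $a,b$, every vertex labelled $a$ has $(1\pm\frac1{4k})\,pm\,\pi(b)P(a,b)$ neighbors labelled $b$.
\end{enumerate}
Assuming these, we decode $\Enc(y)$ to the indicator vector of the positive vertices.

\paragraph{The network.}
Take a node for each slot and two nodes $v_\inn,v_\out$ for each vertex $v$. The outputs are the nodes $v_\out$. Let $W=6k$, and add $W$ parallel copies of each of the following arcs:
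\begin{itemize}
\item permanent arcs from $v_\inn$ to $v_\out$, from $v_\out$ to each slot of $(0,v)$, and from each slot of $(D,v)$ to $v_\inn$;
\item for each routing bit, a switch from the first slot to the second that reads this bit;
\item a switch $\one\to v_\inn$ that reads the mark $a_v=1^+$, and a switch $v_\out\to\zero$ that reads the mark $a_v=1^-$.
\end{itemize}
Each oriented edge $(u,v)$ thus has a private path of capacity $W$ from $u_\out$ to $v_\inn$.

Let $z^*$ give $(v_\inn,v_\out)$ the values $(1,1)$ if $v$ is positive, $(0,0)$ if $v$ is negative, and $(1,0)$ if $v$ is a dummy. The slots of $(0,u)$, and the slots on the paths leaving $u$, get the value of $u_\out$. All other slots get $0$. No edge joins opposite signs, so $z^*$ cuts exactly the arcs $v_\inn\to v_\out$ of the dummies.

\paragraph{Stability.}
It suffices to find a flow $\phi_e\in[0,1]$ on the present arcs with three properties:
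\begin{itemize}
\item it saturates the arcs cut by $z^*$;
\item it vanishes on arcs that go from $z^*$-value $0$ to $z^*$-value $1$;
\item the net inflow is $1$ at outputs of value $1$, is $-1$ at outputs of value $0$, and is $0$ at all other non-terminals.
\end{itemize}
Indeed, the affine function $\sum_{e=(u,v)}\phi_e(z_u-z_v)$ is then at most the cut of $z$, equals it at $z=z^*$, and exceeds its value at $z^*$ by the number of changed outputs.

On the positive side, each positive vertex $v$ absorbs one unit at $v_\out$. Each dummy of shell $i$ draws $W$ units, evenly from its neighbors labelled $i^+$. Each vertex labelled $(i+1)^+$ draws all that it needs evenly from its neighbors labelled $i^+$. Vertices labelled $1^+$ draw from $\one$. The negative side is the same with the direction reversed and with $\zero$ as the sink: each negative vertex emits one unit at $v_\out$, and each dummy sends $W+1$ units.

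Let $M_i$ be the largest amount handled by a signed vertex of shell $i$, and let $M_{k+1}=0$. By (iii),
\[
M_i\le1+(W+1)\frac{2\beta}{\alpha}+\Big(1+\frac1k\Big)M_{i+1}\le2+\Big(1+\frac1k\Big)M_{i+1}.
\]
Hence $M_i\le2k(e-1)<W$. Each dummy splits its flow among at least two neighbors on each side, so all capacities are respected and $z^*$ is stable.

\paragraph{Conclusion.}
Adding the mirror gives a decoder $\cD$ of size $t\lambda^{O(1)}$ and fan-out $2W$. Its value is $2W$ times the number of dummies. Let $\cD_\oplus$ be the decoder of Lemma~\ref{lem:sums} for the parities \eqref{eq:parity}, and set $\cN'=(\cN\circ\cD_\opl)\circ\cD$, where $\cD_\opl$ denotes $\cD_\oplus$. Lemma~\ref{lem:compose} and (ii) give the claim.
\end{proof}

\subsection{Simulation}

The simulator determines labels one shell at a time, and only as deeply as it must. Let $\res ai=a$ if $a$ lies in one of the first $i$ shells, and $\res ai=\bot$ otherwise. Thus $\res a0=\bot$ and $\res ak=a$. We put $s_k=0$.

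\begin{lemma}\label{lem:shells}
Fix a label $a$, a vector $s$ and a bit $\chi$. Draw $b$ with probability proportional to $\pi(b)P_s(a,b)$ if $\chi=1$, and to $\pi(b)(1-P_s(a,b))$ if $\chi=0$. For $1\le i\le k$:
\begin{enumerate}[(i)]
\item the law of $\res bi$, and hence its conditional law given $\res b{i-1}$, is determined by $\chi$, $s_1,\dots,s_i$ and $\res a{i+s_i}$;
\item if $a\in U_i$, then $\Pr[b=i^*\mid b\in U_i]\ge\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:regular}, the normalizing constants are $2\rho$ and $1-2\rho$. So for (i) it is enough to determine $P_s(a,b)$ for all $b$ in the first $i$ shells. If $a$ is also in these shells, then $a$ is known and its row involves only $s_1,\dots,s_i$. Otherwise $a\in U_{i+1}$. Then the entry is $\rho$ when $b$ is a dummy. When $b$ is signed, the entry is $0$ unless $s_i=1$ and $a$ lies in shell $i+1$, and in that case $a$ is known.

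For (ii), we have $\rho\le P_s(a,i^*)\le1/2$. So even the unconditional probability of $b=i^*$ is at least $\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(b)]
Assume $Q\ge1$. It suffices to simulate at most $Q$ mark queries and at most $4mQ$ distinct adjacency queries to pairs from different groups.

\paragraph{Generating the graph on demand.}
We first describe the true process. Groups are \emph{opened} as needed. An open group has at most one member that is a \emph{child}, and its other members are \emph{roots}.

A mark query in an unopened group opens that group with no child. On a query $uv$, flip the candidate coin, and answer ``no edge'' if it fails. Suppose it succeeds. If both groups are open, we call the query a \emph{collision}. Otherwise, name the endpoints so that the group of $v$ is unopened. Open the group of $u$ with no child, if it is not yet open. Then open the group of $v$, making $v$ its child and $u$ the \emph{parent} of $v$.

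Failed coins do not depend on labels. So just before its group is opened, $a_v$ has law $\pi$ and is independent of the past. Draw the vector $s$ for the pair $uv$, and let $\chi$ be the answer to the query. By \eqref{eq:regular}, $\chi=1$ with probability $2\rho$, independently of $s$ and the past. Given $\chi$, $s$ and $a=a_u$, the label $a_v$ has the law in Lemma~\ref{lem:shells}.

When a group is opened, draw the labels of its roots independently from $\pi$, except for the signs of those in $\{k^+,k^-\}$. Call these roots \emph{pending}, and abort if there are fewer than four. Given all the rest, their signs are uniform subject to \eqref{eq:parity}.

We also abort when more than $8pmQ$ candidates are found. Whp there is no abort, and the number of vertices in open groups never exceeds
\[
N=17\ell pmQ=\lambda^{O(1)}Q .
\]
At most $N^2$ pairs are queried while both their groups are open. So the expected number of collisions, which we call $\Gamma$, is at most $pN^2$.

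\paragraph{Postponing the labels.}
The simulator follows this process, drawing the bits $\chi$ at once. It computes the labels of children and the pending signs only through a procedure $\mathtt{Eval}(v,i)$, which returns $\res{a_v}i$. A mark query at $v$ calls $\mathtt{Eval}(v,1)$. A collision $uv$ calls $\mathtt{Eval}(u,k)$ and $\mathtt{Eval}(v,k)$, and reports an edge with probability $P(a_u,a_v)$. Results are stored, so each pair $(v,i)$ is evaluated at most once. We call $i$ the \emph{depth} of the call.

If $v$ is a child with parent $u$, then $\mathtt{Eval}(v,i)$ proceeds as follows.
\begin{enumerate}
\item If $i>1$, call $\mathtt{Eval}(v,i-1)$ and $\mathtt{Eval}(u,i-1)$. Draw the bit $s_i$ of the pair $uv$.
\item If $a_v\notin U_i$, it is already known; return it. Otherwise, if $a_u\notin U_i$, then $a_u$ is known; sample $\res{a_v}i$ from its conditional law and return it.
\item Now both labels lie in $U_i$. With probability $\zeta$, return $i^*$.
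\item Otherwise call $\mathtt{Eval}(u,i+s_i)$. Take the conditional law of $\res{a_v}i$, remove mass $\zeta$ from $i^*$, renormalize, and return a sample.
\end{enumerate}
By Lemma~\ref{lem:shells}, these steps are well defined and produce the correct conditional law.

If $v$ is a root, the answer is already known unless $v$ is pending and $i=k$. In that case, if another pending root of its group $j$ still has no sign, flip a fair coin. Otherwise, \emph{query $y_j$}, call $\mathtt{Eval}(\cdot,k)$ on the child of group $j$ if there is one, and choose the sign that satisfies \eqref{eq:parity}. This is the only place where $y$ is read. The recursion terminates because a parent lies in an earlier group than its child.

Postponement does not change the distribution. To see this, fix a run of the simulator and compute its probability in the true process, summing out the unused random choices in the reverse order of opening. A group with an undetermined pending sign contributes a factor $1/2$ for each determined sign, whatever the label of its child. In every other group, all labels are fixed by the choices that were used. The unused choices of a child sum to $1$. The result is the probability of the run in the simulator.

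\paragraph{Counting the queries.}
Let $X$ be the expected number of queries to $y$. Let $e_i$ be the expected number of children evaluated at depth $i$, so that $e_i\le N$. Each such evaluation uses fresh randomness. It makes at most two calls at depth $i-1$, a call at depth $i$ with probability at most $1-\zeta$, and a call at depth $i+1$ with probability at most $\omega^2$. Counting the calls at depth $i$ gives
\begin{equation}\label{eq:middle}
\zeta e_i\le\omega^2e_{i-1}+2e_{i+1}\qquad(1<i<k).
\end{equation}

Let $A$ be the expected number of calls at depth $k$, excluding those made by a child's evaluation at depth $k$. Then $\zeta e_k\le A$ and
\[
A\le2\Gamma+\omega^2e_{k-1}+X .
\]
Each call counted by $A$ starts a chain of depth-$k$ calls from child to parent, and this chain contains at most one root. A query to $y_j$ needs depth-$k$ calls on at least four roots of group $j$. Hence $X\le A/4$, and so
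\begin{equation}\label{eq:last}
\zeta e_k\le A\le3\Gamma+2\omega^2e_{k-1},\qquad X\le\Gamma+\omega^2e_{k-1}.
\end{equation}

Put $S=\sum_{i=2}^k\omega^{k-i}e_i$. Multiply \eqref{eq:middle} by $\omega^{k-i}$, sum over $i$, and add the bound on $\zeta e_k$. Since $\zeta=8\omega$, we get
\[
8\omega S\le3\Gamma+2\omega\,(S+\omega^{k-1}e_1)+2\omega S .
\]
Thus $\omega^2e_{k-1}\le\omega S\le\Gamma+\omega^kN$. As $\omega^k\le n^{-3}\le p$, inequality \eqref{eq:last} gives
\[
X\le2\Gamma+\omega^kN\le3pN^2=\lambda^{O(1)}Q^2/t .
\]
Stop the simulator before it exceeds $6\lambda pN^2$ queries. By Markov's inequality, the total error is at most $1/(2\lambda)+O(1/n)\le1/\lambda$.
\end{proof}

\section{Filling Almost the Entire Matrix}\label{sec:hay}

Let $\eta=1/(5\lambda)$. Our second encoding is a string of binary \emph{cells}, divided into \emph{blocks} of equal length. A cell containing $1$ is a \emph{needle}, and a block with a needle is \emph{occupied}.

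\begin{theorem}\label{thm:hay}
Let $\sqrt n\le t\le n$ and $1\le R\le t$. There is a number $J=t\lambda^{O(1)}$ such that, for every $F\ge1$, some randomized map $\Hay$ from $\{0,1\}^t$ to $J$ blocks of $F$ cells has the following properties.
\begin{enumerate}[(a)]
\item Each block has at most one needle. Given the set of occupied blocks, the positions of their needles are independent and uniform.
\item For every network $\cN$ on $t$ inputs with fan-out $f\ge1$, there is a network $\cN^*$ for which $\val_{\cN^*}(\Hay(y))-\val_{\cN}(y)$ is a fixed constant. It has at most $\lambda^{O(1)}(t/R)(ft+|\cN|)$ permanent arcs, and a node $r_b$ for each block $b$. Each cell of block $b$ is read, unnegated, by exactly $w$ switches $\one\to r_b$, where $w\le\lambda^{O(1)}ft/R$. There are no other switches.
\item We can simulate $(1-4\eta)JF$ queries to $\Hay(y)$ with $R$ queries and error $O(1/n)$.
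\end{enumerate}
\end{theorem}

Fix a prime $q\in[110\lambda,220\lambda]$, and set
\[
T=\lambda^2t,\qquad h=250\lambda^3q^2,\qquad \kappa=\eta h,\qquad J=hT .
\]
We first encode $y$ as $T$ symbols of $\F_q$, and then encode each symbol as $h$ blocks.

\subsection{From Bits to Symbols}

\begin{lemma}\label{lem:code}
There is a matrix $H\in\F_q^{t\times T}$ of rank $t$, with at most $\lambda^{O(1)}t/R$ nonzero entries in each row and column, for which the following holds. If $\sigma$ is a uniform solution of $H\sigma=y$, then $(1-\eta)T$ queries to the symbols of $\sigma$ can be simulated with $R$ queries to $y$ and no error.
\end{lemma}
\begin{proof}
Let the first $t$ columns form the identity matrix. Independently, let each other entry be uniform in $\F_q$ with probability $\min(1,2\lambda/R)$, and zero otherwise. The sparsity bound holds whp.

Let $u\in\F_q^t$ have more than $R/2$ nonzero entries. The last $T-t$ coordinates of $uH$ are independent, and each vanishes with probability at most $1/q+e^{-\lambda}\le2/q$. So at least $\eta T/2$ of them vanish with probability at most
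\[
\Big(\frac{4e}{q\eta}\Big)^{\eta T/2}\le2^{-\lambda t/10}=o(q^{-t}).
\]
Also $t\le\eta T/2$. We may therefore fix a sparse $H$ such that $uH$ has fewer than $\eta T$ zeros for every such $u$.

For a set $I$ of at most $(1-\eta)T$ coordinates, let $V_I$ be the subspace of all $u$ for which $uH$ is supported in $I$. Every $u\in V_I$ has at most $R/2$ nonzero entries. Let $S_I$ be the union of their supports. A random element of $V_I$ has expected weight $(1-1/q)|S_I|$, so $|S_I|\le R$.

The restriction of $\sigma$ to $I$ is uniform subject to the equations $(uH)\sigma=uy$ for $u\in V_I$. Hence its law depends only on the bits of $y$ in $S_I$. At each query, the simulator adds the new coordinate to the set $I$ of queried coordinates, reads $y$ on $S_I$, and samples the answer given the earlier ones. Since $S_I$ only grows, it reads at most $R$ bits in total.
\end{proof}

\subsection{From Symbols to Needles}

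A \emph{bundle} consists of $h$ blocks, numbered $1,\dots,h$. Under the \emph{product law}, each block independently has one uniformly placed needle with probability $\eta$, and is otherwise empty. Let $X$ be the number of occupied blocks, and let $Y\in\F_q$ be the sum of their numbers. Let $\mathcal L$ be the product law conditioned on $X=\kappa$. For $\tau\in\F_q$, let $\mathcal L_\tau$ be the product law conditioned on $X=\kappa$ and $Y=\tau$.

\begin{lemma}\label{lem:bundle}
Each $\mathcal L_\tau$ is well defined. If an adaptive algorithm reads at most $(1-3\eta)hF$ cells of a bundle, then its views under $\mathcal L$ and $\mathcal L_\tau$ are within total variation distance $n^{-3}$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Work under the product law, and condition on a view $V$ that shows at most $\kappa$ needles. The blocks remain independent. If no needle was found in block $b$ and a fraction $f_b$ of it is unread, then it is occupied with probability
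\[
p_b=\frac{\eta f_b}{1-\eta+\eta f_b}\in[\eta f_b,\eta].
\]

Fix a real $\varphi$ and a nonzero $a\in\F_q$, and put $\psi_b=\varphi+2\pi ab/q$. Outside one residue class of $b$, the angle $\psi_b$ is at distance at least $\pi/q$ from $2\pi\mathbb Z$. For such $b$,
\[
|1-p_b+p_be^{\mathrm i\psi_b}|^2=1-2p_b(1-p_b)(1-\cos\psi_b)\le e^{-2p_b/q^2}.
\]
Discard the $h/q\le\eta h$ blocks of that residue class, and the at most $\eta h$ blocks in which a needle was found. The remaining $f_b$ sum to at least $\eta h$. Therefore
\[
\big|\E\big[e^{\mathrm i\varphi X+2\pi\mathrm i aY/q}\,\big|\,V\big]\big|\le e^{-\eta^2h/q^2}=e^{-10\lambda}.
\]
Fourier inversion in $\varphi$ and $a$ now gives
\[
\Big|\Pr[X=\kappa,\,Y=\tau\mid V]-\tfrac1q\Pr[X=\kappa\mid V]\Big|\le e^{-10\lambda}.
\]
This also holds for views with more than $\kappa$ needles, where both terms vanish.

Since $\kappa$ is the mode of $X$, we have $\Pr[X=\kappa]\ge1/(h+1)$. Averaging over $V$ shows that $\Pr[X=\kappa,Y=\tau]>0$. After normalization, the two laws of $V$ are within distance $2q(h+1)e^{-10\lambda}\le n^{-3}$.
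\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hay}]
Draw $\sigma$ as in Lemma~\ref{lem:code}. Let $\Hay(y)$ consist of $T$ independent bundles with laws $\mathcal L_{\sigma_1},\dots,\mathcal L_{\sigma_T}$. Property (a) is immediate.

\paragraph{Property (c).}
Answer the queries to bundle $i$ according to $\mathcal L$, until the algorithm is about to exceed $(1-3\eta)hF$ queries there. Then read $\sigma_i$ and continue according to $\mathcal L_{\sigma_i}$, conditioned on the answers so far. Abort if these answers have probability zero.

Replacing true bundles by simulated ones, one at a time, shows through Lemma~\ref{lem:bundle} that the error is at most $Tn^{-3}=O(1/n)$. The number of symbols read is at most $\frac{1-4\eta}{1-3\eta}T\le(1-\eta)T$, so Lemma~\ref{lem:code} completes the simulation.

\paragraph{Property (b).}
Let $x_b$ indicate whether block $b$ is occupied. Each $\sigma_i$ is a linear form in $x$ modulo $q$, and hence so is each $y_j$. Lemma~\ref{lem:sums}, with $\ell=\lambda^{O(1)}t/R$, gives a decoder $\cD_1$ from $x$ to $y$.

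Next we build a decoder $\cD_2$ from the cells to $x$, with outputs $r_b$ and $\bar r_b$. A mirror would create switches of the wrong form, so we use instead that every bundle has exactly $\kappa$ needles. For each block $b$, add
\begin{itemize}
\item $4h$ switches $\one\to r_b$ for each cell of $b$, and $2h$ permanent arcs $r_b\to\zero$;
\item two permanent arcs $r_{b'}\to\bar r_b$ for each other block $b'$ of the same bundle, and $2\kappa-1$ permanent arcs $\bar r_b\to\zero$.
\end{itemize}
The arcs of the first kind contribute $2hx_b$ when $r_b$ has value $x_b$, and $2h$ more otherwise. Each $r_b$ meets only $2h-2$ arcs of the second kind. So correcting a wrong $r_b$ lowers the cut by at least $2$.

Once all $r_b$ are correct, the arcs at $\bar r_b$ contribute $2(\kappa-x_b)$ if it has value $0$, and $2\kappa-1$ if it has value $1$. So the value $1-x_b$ is better by exactly $1$. Hence $\cD_2$ decodes the cells to $x$. Its value is a constant, because $\sum_bx_b=\kappa T$. By Lemma~\ref{lem:compose}, the network $\cN^*=(\cN\circ\cD_1)\circ\cD_2$ is as claimed.
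\end{proof}

\section{Proof of the Main Theorems}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Stacking the encodings.}
Let $\xi$ be a uniform secret bit, and let $y^{(0)}$ consist of $t_0$ copies of $\xi$, for a length $t_0$ chosen below. The network $\cN_0$ has one switch $\one\to\zero$ for each input bit, so its value is $\xi t_0$.

Let $L=\lceil\log\lambda\rceil$. Apply Theorem~\ref{thm:square} $L$ times, to get strings $y^{(j)}=\Enc(y^{(j-1)})$ of lengths $t_j\ge t_0$ and networks $\cN_j$. Then apply Theorem~\ref{thm:hay} to $y^{(L)}$ and $\cN_L$, with $R=\lfloor t_0/(2\lambda^c)\rfloor$. This gives a string $x^*=\Hay(y^{(L)})$ and a network $\cN^*$.

Each of the first $L$ steps multiplies our bounds on length, size and fan-out by $\lambda^{O(1)}$. In the last step, $t_L/R\le\lambda^{O(L)}$. So there is a number $\Lambda=2^{O((\log\log n)^2)}$, independent of $t_0$ and $F$, with the following properties. Each of $t_L$, $J$ and the number of permanent arcs of $\cN^*$ is at most $\Lambda t_0$. Also $w\le\Lambda$, and for a fixed number $v_1$, with probability $1-o(1)$,
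\begin{equation}\label{eq:value}
|\val_{\cN^*}(x^*)-v_1-\xi t_0|\le\Lambda\sqrt n .
\end{equation}
Choose $t_0=\lfloor\eta n/(20\Lambda)\rfloor$. Then all $t_j$ lie in $[\sqrt n,n]$, as required, and $\Lambda\sqrt n\le t_0/4$.

\begin{lemma}\label{lem:secret}
An algorithm that reads at most $(1-4\eta)JF$ cells of $x^*$ guesses $\xi$ with probability at most $1/2+o(1)$.
\end{lemma}
\begin{proof}
By Theorems~\ref{thm:hay}(c) and~\ref{thm:square}(b), the algorithm can be simulated with $Q_j$ queries to $y^{(j)}$, where $Q_L=R$ and $Q_{j-1}=\lambda^cQ_j^2/t_0$. The total error is at most $L/\lambda+O(1/n)=o(1)$. The quantity $\lambda^cQ_j/t_0$ is at most $1/2$ for $j=L$, and it is squared at every step. Hence $Q_0\le\lambda^{-c}t_02^{-\lambda}<1$, and the last simulator never reads $y^{(0)}$.
\end{proof}

\paragraph{From the network to a bipartite graph.}
Let $n'=\lfloor(1-\eta/4)n\rfloor$, $g=\lfloor n'/J\rfloor$ and $F=gn'$. Arrange the cells in a matrix with $n'$ columns, so that each block fills $g$ rows. Since $J\le\eta n/20$,
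\begin{equation}\label{eq:cells}
JF\ge(n'-J)n'\ge(1-\eta)n^2 .
\end{equation}
There are at most $J\le n'$ needles, and they fall in independent uniform columns. So whp no column contains more than $\lambda$ needles.

Delete from $\cN^*$ all loops and all arcs that enter $\one$, leave $\zero$, or join the two terminals. This changes its value by a constant. Then delete the isolated nodes. We define a vertex-weighted bipartite graph $G$. Its right side contains
\begin{itemize}
\item each non-terminal node, with weight equal to its number of outgoing permanent arcs;
\item each row, with weight $w$.
\end{itemize}
Its left side contains
\begin{itemize}
\item each permanent arc that does not enter $\zero$, with weight $1$, adjacent to its non-terminal endpoints;
\item each block $b$, with weight $wg$, adjacent to its $g$ rows and to $r_b$;
\item each column, with weight $w\lambda$, adjacent to the rows in which it has a needle.
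\end{itemize}
Give the lighter side an isolated vertex, so that both sides have the same total weight $Z=O(\lambda\Lambda n)$. Each side has at most $n'+2\Lambda t_0+1\le n$ vertices. Only the edges between rows and columns depend on $x^*$.

\begin{lemma}\label{lem:cover}
Let $K$ be the minimum weight of a vertex cover of $G$. If no column has more than $\lambda$ needles, then $K-\val_{\cN^*}(x^*)$ is a fixed constant.
\end{lemma}
\begin{proof}
Replacing a column by its neighbors does not increase the weight, so we may restrict to covers without columns. Let $z_v$ indicate whether node $v$ is in the cover, and minimize over the other vertices. Charge the weight of each node to its outgoing permanent arcs.

An arc $(u,v)$ between non-terminals then costs $z_u+(1-z_uz_v)=1+z_u(1-z_v)$. A permanent arc $(\one,v)$ costs $1-z_v$, and an arc $(u,\zero)$ costs $z_u$.

Now consider a block $b$. The cover must contain $b$ or all its rows, which costs at least $wg$. If $z_{r_b}=1$, taking the rows is enough. If $z_{r_b}=0$, the cover must contain $b$, and also the row of the needle if $b$ is occupied. So the block costs $wg+wx_b(1-z_{r_b})$.

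The sum of all these costs is a constant plus $\cut(x^*,z)$.
\end{proof}

\paragraph{From the graph to EMD.}
Let $\mu$ and $\nu$ be the weights of the two sides divided by $Z$. Let $d=1/2$ on the edges of $G$, and $d=1$ on all other pairs of distinct vertices. This is a metric. By the max-flow min-cut theorem, the largest mass that a coupling can place on edges is $K/Z$. Hence
\[
\emd(\mu,\nu)=1-\frac K{2Z}.
\]
Choose $C$ so that $\gamma\le t_0/(10Z)$, which is possible because $Z/t_0=O(\lambda^2\Lambda^2)$. An estimate of the EMD within $\pm\gamma$ gives $K$ within $\pm t_0/5$. By \eqref{eq:value} and Lemma~\ref{lem:cover}, this determines $\xi$, except on an event of probability $o(1)$.

On the other hand, each distance is either fixed in advance or determined by a single cell. By \eqref{eq:cells},
\[
\Big(1-\frac1{\log n}\Big)n^2\le(1-5\eta)n^2\le(1-4\eta)JF .
\]
Lemma~\ref{lem:secret} now proves the theorem. \qed

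\subsection{Proof of Theorem~\ref{thm:graph}}

Run the construction above with $\tilde n=\lfloor n/2^{C_1(\log\log n)^2}\rfloor$ in place of $n$, where the constant $C_1$ is large enough that $Z\le n$. Replace each vertex of $G$ by as many copies as its weight, and join two copies when the originals are adjacent. Pad each side to $n$ vertices with isolated ones.

By K\H{o}nig's theorem, a maximum matching in this graph has size $K$. Each adjacency is determined by at most one cell. As before, estimating $K$ within $\pm t_0/5$ therefore requires more than $\tilde n^2/2$ queries. For large $C$, we have $t_0/5\ge\gamma n$ and $\tilde n^2/2\ge\gamma n^2$.

For the knapsack version, give cost $0$ to edges and cost $1$ to non-edges, and take budget $0$. For EMD, take the uniform distributions on the two sides, with the metric defined as above. Their EMD is $1-K/(2n)$. \qed

\end{document}
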